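# Curvature of the Value Function and Length of the Path in Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function $V(c)$ of the shifted Moreau–Yosida regularization of a tracking problem governed by the classical obstacle problem in two or three dimensions. The obstacle has bounded Laplacian and is positive on the boundary. Under a sign condition on the adjoint state, and with no assumption on the contact set, we prove $-Cc^{-3}\le\ddot V(c)\le Cc^{-2}$ for large $c$. Both exponents are optimal. Nevertheless $|\ddot V|$ is of order $c^{-3}$ on average, and the path of states and controls has finite length. If the target lies above the obstacle and the obstacle is not redundant, a large shift makes $V$ strictly convex for large $c$. Without shift, $V$ can fail to be concave on every half-line.

**Keywords.** Obstacle problem, optimal control, Moreau–Yosida regularization, value function, path-following, monotonicity formula.

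# 1 Introduction, problem setting, regularization

We consider the problem

$$\text{(P)}\qquad\begin{cases}\min\ J(y,u)=\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\ -\Delta y+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad\langle\lambda,y-\psi\rangle=0,\end{cases}$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. As in Kunisch and Wachsmuth [9], the regularized problem $(\mathrm P_c)$ is to minimize $J$ subject to

$$-\Delta y+m_c(\bar\lambda+c(y-\psi))=u.$$

Here $\bar\lambda\ge0$ is a shift, and $m_c(x)=m(cx)/c$ is the smoothing [9, (1.12)], that is,

$$m(\xi)=\tfrac12(\xi+\tfrac12)^3(\tfrac32-\xi)\ \text{ for }|\xi|<\tfrac12,\qquad m(\xi)=\xi^+\ \text{ otherwise}.$$

The choice $\bar\lambda=0$ is called the *infeasible case*. A large shift enforces $y\le\psi$, see [8, 9], and gives the *feasible case*. With

$$w=y-\psi+\bar\lambda/c,\qquad f(t)=m(c^2t)/c,$$

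the optimality system of $(\mathrm P_c)$ reads

$$-\Delta y+f(w)=u,\qquad-\Delta p+f'(w)p=y_d-y,\qquad\beta u=p,\qquad y,p\in H_0^1(\Omega).\tag{1.1}$$

By a *path* we mean a family $(y_c,u_c,p_c)$ of solutions of (1.1), defined for all large $c$, such that $c\mapsto u_c$ is continuous in $L^2(\Omega)$ and

$$p_c\ge0\quad\text{on }\{f''(w_c)>0\}.\tag{1.2}$$

This is Assumption 2 of [9], imposed only along the family. Under that assumption a path exists near a strict local solution of (P), see [9, Theorems 2.1 and 2.4]. Proposition 1.2 below gives conditions on the data alone. The value function is $V(c)=J(y_c,u_c)$, and a dot denotes $d/dc$.

The method of [9] updates $c$ by fitting a model $a_1+a_2/(c+a_3)$ to $V$, $\dot V$ and $\ddot V$. The model is meant to be convex in the feasible case and concave in the infeasible case. We ask whether $V$ really has these properties, and how large its curvature can be when nothing is known about the contact set.

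Model functions of this type were used by Hintermüller and Kunisch [7] for the obstacle problem itself, which is convex. For (P), with $\psi=0$ on $\partial\Omega$, it is shown in [9, Propositions 5.4 and 5.6] that $\ddot V\le Cc^{-3}$ in the infeasible case and $\ddot V\ge-Cc^{-2}$ in the feasible case. These results assume inequalities for $\dot p_c$ or $\dot y_c$ that are not available a priori, and they leave the sign of $\ddot V$ open. The orders $\dot V\sim c^{-2}$ and $\ddot V\sim c^{-3}$ are observed numerically in [9]. Schiela and Wachsmuth [12] established the first of these bounds, and deduced the rate $c^{-1/2}$ for the controls from a quadratic growth condition. Sufficient optimality conditions were developed further in [1, 4]. We know of no estimate for $\ddot V$ that avoids assumptions on the derivatives of the path.

Under the standing assumptions below we prove the following.

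1. Along every path, for large $c$,
$$-\frac C{c^3}\le\ddot V(c)\le\frac C{c^2},\qquad\int_c^\infty|\ddot V(t)|\,dt\le\frac C{c^2},\qquad\int_c^\infty\|\dot u_t\|\,dt\le\frac C{\sqrt c}$$
(Theorems 3.2 and 3.3). Thus $c^{-1/2}$ bounds the remaining length of the path, not only the distance to its end. No growth condition is assumed.
2. If $y_d\ge\psi$ and the obstacle is not redundant, then for every sufficiently large shift $V$ is strictly decreasing and strictly convex on $(\bar\lambda^2,\infty)$ (Theorem 3.4).
3. Neither pointwise exponent can be improved. In the infeasible case $V$ need not be concave on any half-line, even if $y_d\ge\psi+2$ (Theorem 4.3).

Section 2 contains the main estimate, which rests on a monotonicity formula from the theory of two-phase free boundary problems. It is applied to the path in Section 3. The examples are constructed in Section 4, and Section 5 treats the parameter update.

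## Standing assumptions

(A.i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain that is convex and polygonal or of class $C^{1,1}$.

(A.ii) $\psi\in H^1(\Omega)\cap C(\bar\Omega)$, $\Delta\psi\in L^\infty(\Omega)$, and $\psi>0$ on $\partial\Omega$.

(A.iii) $y_d\in L^\infty(\Omega)$, $\beta>0$, and $\bar\lambda\ge0$ is a constant.

The data of both numerical examples in [9] satisfy these assumptions. Unless stated otherwise, constants depend only on $\Omega$, $\beta$, upper bounds for the $L^\infty$-norms of $y_d,\psi,\Delta\psi$, and $\min_{\partial\Omega}\psi$. In particular, they do not depend on $c$ or $\bar\lambda$.

## Properties of the smoothed max

Primes denote derivatives of $f$ with respect to $t$, and $\partial_c$ is taken at fixed $t$. For $|\xi|<\frac12$ we have $m'=2(\xi+\frac12)^2(1-\xi)$ and $m''=6(\frac14-\xi^2)$. It follows that

$$0\le f'\le c,\qquad0\le f''\le\tfrac32c^3,\qquad0\le f-ct^+\le c^{-1},\qquad|f-tf'|\le c^{-2}f',\tag{1.3}$$

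$$c\,\partial_cf=2tf'-f,\quad c\,\partial_cf'=f'+2tf'',\quad|\partial_cf-t^+|\le Cc^{-2},\quad|\partial_c^2f|\le Cc^{-3},\tag{1.4}$$

$$f'\ge\tfrac c8\ \text{ if }c^2t\ge-\tfrac14,\qquad f''\ge c^3\ \text{ if }|c^2t|\le\tfrac14,\qquad f'\le c^{-2}f''\ \text{ if }c^2t\le\tfrac14.\tag{1.5}$$

For a solution of (1.1) we abbreviate

$$a=f'(w),\qquad b=f''(w),\qquad L=-\Delta+a,\qquad\mu=ap,\qquad r=c^{-1/2}.$$

## 1.1 Preliminary results

The following bounds are of a known type, cf. [8, 12]. We need them uniformly in the shift.

**Lemma 1.1.** *There are constants $c_*\ge M\ge1$ and an open set $\omega\Subset\Omega$ such that, for $c>c_{\bar\lambda}:=\max(c_*,\bar\lambda^2)$, every solution of (1.1) satisfies $\|\mu\|_{L^1}\le M$,*

$$|y|+|u|+|p|+|Lp|+|\Delta w|\le M,\qquad w\le\frac Mc,\qquad f(w)\le\frac{Ma}c,\qquad|\partial_cf(w)|\le\frac{Ma}{c^2},$$

*and $w\le-c^{-2}$ outside $\omega$.*

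*Proof.* Testing the adjoint equation with approximations of $\operatorname{sign}p$ gives $\|\mu\|_{L^1}\le\|y_d-y\|_{L^1}$. Testing the state equation with $p$ and the adjoint equation with $y$ gives

$$\|y\|^2+\beta\|u\|^2=(y_d,y)+(p,f(w)-ay).$$

By (1.3) and $\bar\lambda/c\le1$ we have $|f(w)-ay|\le Ca$. Hence the right-hand side is at most $C(1+\|y\|)$, and $\|y\|\le C$. The maximum principle now bounds $p$ and $u$ in $L^\infty(\Omega)$.

Let $\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\Delta\varphi=1$. From $-\Delta w+f(w)=u+\Delta\psi\le C$ we obtain $w\le C\varphi-\min_{\partial\Omega}\psi+c^{-1/2}$, which yields $\omega$. Comparison with a constant gives $w\le C/c$. The remaining bounds follow from (1.1), (1.3) and (1.4). □

We fix $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$ and $\eta=1$ on $\omega$.

After elimination of $u$, system (1.1) is a $C^1$ equation for $(y,p)\in(H^2\cap H_0^1)^2$ with parameters $(c,\psi)\in(0,\infty)\times C(\bar\Omega)$. Its linearization is a compact perturbation of an isomorphism. An element $(\delta y,\delta p)$ of the kernel satisfies

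$$\beta^{-1}\|\delta p\|^2+\|\delta y\|^2+\int_\Omega bp\,\delta y^2=0,$$

so the kernel is trivial under (1.2). By the implicit function theorem, every path is of class $C^1$, cf. [9, Theorem 4.2].

**Proposition 1.2.** *Assume either $y_d\ge\psi+1$, or $y_d\ge\psi$ and $\bar\lambda\ge M$. Then (1.1) has exactly one solution for each $c>c_{\bar\lambda}$. It is the global solution of $(\mathrm P_c)$ and satisfies $p_c\ge0$. These solutions form a path.*

*Proof.* We use the convexity argument of Mignot [10], see also [1, 4]. Every solution satisfies $y\le\psi+(M-\bar\lambda)/c\le y_d$, and therefore $p\ge0$. For each pair $(\tilde y,\tilde u)$ admissible for $(\mathrm P_c)$,

$$J(\tilde y,\tilde u)-J(y,u)=\tfrac12\|\tilde y-y\|^2+\tfrac\beta2\|\tilde u-u\|^2+\big(p,f(\tilde w)-f(w)-a(\tilde w-w)\big).$$

The last term is nonnegative, so $(y,u)$ is the unique minimizer. Conversely, a minimizer exists and solves (1.1). Continuity follows from the implicit function theorem. □

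# 2 An estimate for the multiplier

We use the theorem of Caffarelli, Jerison and Kenig [3], which extends the monotonicity formula of [2]; see also [11, Chapter 2]. If $u_1,u_2\ge0$ are continuous on the unit ball, $u_1u_2=0$ and $\Delta u_i\ge-1$, then for $0<\rho\le\frac12$

$$\prod_{i=1}^2\frac1{\rho^2}\int_{B_\rho}\frac{|\nabla u_i|^2}{|x|^{n-2}}\le C_n\big(1+\|u_1\|_{L^2(B_1)}^2+\|u_2\|_{L^2(B_1)}^2\big)^2.\tag{2.1}$$

The following consequence is an inhomogeneous form of a classical growth estimate for subharmonic functions, cf. [5].

**Lemma 2.1.** *Let $u_1,u_2\ge0$ be continuous and bounded on a ball $B_R$, with $u_1u_2=0$ and $\Delta u_i\ge-k_i$, where $k_i\ge0$. Put $N_i=\sup u_i+k_iR^2$. Then for $0<\rho\le R$*

$$\sup_{B_\rho}u_1\cdot\sup_{B_\rho}u_2\le C_n(\rho/R)^2N_1N_2.$$

*Proof.* We may assume $R=N_1=N_2=1$ and $\rho\le\frac14$. Let $|\cdot|_1$ and $|\cdot|_2$ be the $L^1$- and $L^2$-norms for the normalized measure on $B_{2\rho}$. By (2.1), $|\nabla u_1|_2|\nabla u_2|_2\le C$.

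We may also assume that $\{u_1>0\}$ has normalized measure $\delta\in(0,\frac12]$. Then $u_1$ vanishes on at least half of the ball, and $u_2$ vanishes on a set of measure $\delta$. Poincaré's inequality gives

$$|u_1|_1\le\delta^{1/2}|u_1|_2\le C\delta^{1/2}\rho|\nabla u_1|_2,\qquad|u_2|_1\le C\delta^{-1/2}\rho|\nabla u_2|_2.$$

Hence $|u_1|_1|u_2|_1\le C\rho^2$. The claim follows from $|u_i|_1\le1$ and the mean value inequality $\sup_{B_\rho}u_i\le C(|u_i|_1+\rho^2)$. □

We also use Harnack's inequality [6, Theorems 8.17 and 8.18]. If $B$ has radius $\rho\le3r$ and $\phi\ge0$ on the concentric ball $2B$, then

$$\sup_B\phi\le C_n\big(\inf_B\phi+\rho^{2-n/2}\|L\phi\|_{L^2(2B)}\big).\tag{2.2}$$

The constant is independent of $c$ because $0\le a\le r^{-2}$. The same inequality holds with $-\Delta$ in place of $L$. We enlarge $c_*$ so that $12r\le d:=\operatorname{dist}(\omega,\partial\Omega)$ for $c>c_*$.

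**Theorem 2.2.** *Let $c>c_{\bar\lambda}$, and let $(y,u,p)$ satisfy (1.1) and (1.2). Let $z\in H^1(\Omega)\cap C(\bar\Omega)$ and $h\in L^2(\Omega)$ be nonnegative, with $Lz\le h$ in the weak sense. Then*

$$\int_\Omega|\mu|z\le\frac C{\sqrt c}\Big(\|h\|+\max_{\partial\Omega}z+\Big(\int_\Omega bpz^2\Big)^{1/2}\Big).$$

The $L^1$-bound on $\mu$ gives this inequality without the factor $c^{-1/2}$. To gain that factor we move the integral to a level surface of $w$. We have no control over the geometry of this surface. Lemma 2.1 compensates for this, by bounding the product of two gradients taken from its opposite sides.

*Proof.* Put $N=\|h\|+\max_{\partial\Omega}z$ and $Q=(\int bpz^2)^{1/2}$.

*Step 1: Choice of the surface.* On the $d/2$-neighborhood of $\omega$, let $\tilde w$ be a mollification of $w$ with $|\tilde w-w|\le c^{-2}/8$. It satisfies $\tilde w\le Mr^2$ and $|\Delta\tilde w|\le M$. On $\{|\tilde w|<c^{-2}/8\}$ we have $b\ge c^3$ and $p\ge0$. By the coarea formula and Sard's theorem, $\tilde w$ has a regular value $s$ with $|s|<c^{-2}/8$ such that $\Sigma=\{\tilde w=s\}$ satisfies

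$$\int_\Sigma\frac{pz^2}{|\nabla\tilde w|}\le4r^2Q^2.\tag{2.3}$$

The set $D=\{\tilde w>s\}\Subset\omega$ has the smooth boundary $\Sigma$. By (1.5), $a\ge c/8$ in $D$ and $a\le c^{-2}b$ outside $D$. Therefore

$$\int_{\Omega\setminus D}|\mu|z\le\|\mu\|_{L^1}^{1/2}\,c^{-1}Q\le CrQ.$$

It remains to treat $D$, which we may assume to be nonempty.

*Step 2: A test function.* The function $p+8Mr^2$ is a supersolution for $L$ in $D$ and is nonnegative on $\Sigma$. It is therefore nonnegative in $D$. Hence $P=p+16Mr^2$ satisfies

$$P>0,\quad P\ge|p|\ \text{ on }\bar D,\qquad LP\ge0\ \text{ in }D,\qquad|P|+|LP|\le C\ \text{ in }\Omega,\qquad\int_DaP\le C.$$

Define $v,e\in H^2(D)\cap C^1(\bar D)$ by

$$Lv=aP,\qquad(-\Delta+\tfrac a2)e=\tfrac a2P,\qquad v=e=0\ \text{ on }\Sigma,$$

and extend them by zero. Both take values in $[0,\max P]$. As distributions on $\Omega$,

$$\Delta v=a(v-P)\chi_D+|\nabla v|\,\mathcal H^{n-1}|_\Sigma,\qquad\Delta e\ge\tfrac a2(e-P)\chi_D.\tag{2.4}$$

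Testing the second relation with $\eta$ gives $\int_Dae\le\int_DaP$.

In $D$ put $q=P+e$. Then $(-\Delta+\frac a2)q=LP\ge0$. Since the geometric mean is concave, $G=\sqrt{Pq}$ satisfies

$$-\Delta G\ge\frac G2\Big(\frac{-\Delta P}P+\frac{-\Delta q}q\Big)\ge-\frac34aG.$$

Thus $LG\ge aP/4$, and $v\le4G$. For $Y=v+P$ we conclude that

$$Y\le5\sqrt{Pq}\le5q\ \text{ in }D,\qquad\int_Dq\le Cr^2,\qquad\|Y\|_{L^2(D)}\le Cr.\tag{2.5}$$

Green's formula now gives

$$\int_D|\mu|z\le\int_DzLv\le\int_Dvh+\int_\Sigma|\nabla v|z\le CrN+\int_\Sigma|\nabla v|z.\tag{2.6}$$

*Step 3: Local estimates.* Choose a maximal $r$-separated set of points $x_j\in\Sigma$. The balls $B_j=B_r(x_j)$ cover $\Sigma$, and the balls $6B_j$ have bounded overlap. Set

$$I_j=\int_{D\cap3B_j}Y,\qquad P_j=\sup_{3B_j}P>0,\qquad\nu_j=r^2+\sup_{6B_j}P^-.$$

Testing the first relation in (2.4) with a cutoff function yields

$$\int_{\Sigma\cap B_j}|\nabla v|\le Cr^{-2}I_j.\tag{2.7}$$

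In $3B_j$ we have $\Delta v\ge-cP_j$, so $v\le C(r^{-n}I_j+P_j)$ on $2B_j$. Harnack's inequality for $Mr^2-\tilde w$ gives $(s-\tilde w)^+\le Cr^2$ on $2B_j$. For $x\in\Sigma\cap B_j$ we apply Lemma 2.1 on $B_r(x)$ to $v$ and $(s-\tilde w)^+$, and let $\rho\to0$. The result is

$$|\nabla v|\,|\nabla\tilde w|\le C(r^{-n}I_j+P_j)\quad\text{on }\Sigma\cap B_j.\tag{2.8}$$

Finally, $P+\nu_j\ge0$ and $|L(P+\nu_j)|\le Cr^{-2}\nu_j$ in $6B_j$. By (2.2) there is a constant $C_0$ with

$$P_j\le C_0(p+\nu_j)\quad\text{on }\Sigma\cap B_j.\tag{2.9}$$

We call $j$ *good* if $P_j\ge2C_0\nu_j$, and *bad* otherwise.

*Step 4: Good indices.* By (2.9), $p\ge P_j/(2C_0)$ on $\Sigma\cap B_j$. By (2.5) and the Cauchy–Schwarz inequality, $I_j\le5\int_{D\cap3B_j}q$ and $I_j^2\le Cr^nP_j\int_{D\cap3B_j}q$. Hence (2.7) and (2.8) imply

$$\int_{\Sigma\cap B_j}\frac{|\nabla v|^2|\nabla\tilde w|}p\le Cr^{-2}\Big(\frac{I_j^2}{r^nP_j}+I_j\Big)\le Cr^{-2}\int_{D\cap3B_j}q.$$

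By (2.5), the sum over all good $j$ is at most $C$. With (2.3) and the Cauchy–Schwarz inequality, the part of $\Sigma$ covered by good balls contributes at most $CrQ$ to (2.6).

*Step 5: Bad indices.* The functions $P^++e$ and $P^-$ are continuous and bounded, and their product vanishes. Kato's inequality gives $\Delta P^\pm\ge aP^\pm-C$. In view of (2.4), the Laplacians of both functions are bounded below by $-C$. Lemma 2.1 on $B_{d/2}(x_j)$, with $\rho=6r$, shows that $\nu_jq\le Cr^2$ on $D\cap6B_j$. For bad $j$ it follows that $Pq\le Cr^2$ on $D\cap3B_j$, and thus

$$Y\le Cr\quad\text{on }D\cap3B_j.\tag{2.10}$$

Let $Z$ solve $LZ=h$ in $\Omega$ with the constant boundary value $\max_{\partial\Omega}z$. Then $z\le Z\le CN$, and testing with $\eta$ gives $\int aZ\le CN$. We apply (2.2) to $Z$ on $3B_j$ and use (2.7) and (2.10):

$$\begin{aligned}\int_{\Sigma\cap B_j}|\nabla v|z&\le Cr^{-2}I_j\Big(\inf_{3B_j}Z+r^{2-n/2}\|h\|_{L^2(6B_j)}\Big)\\&\le Cr^{-1}\int_{D\cap3B_j}Z+C\|Y\|_{L^2(D\cap3B_j)}\|h\|_{L^2(6B_j)}.\end{aligned}$$

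We have $\int_DZ\le8r^2\int aZ$ and $\|Y\|_{L^2(D)}\le Cr$. The sum over all bad $j$ is therefore at most $CrN$. This completes the estimate of (2.6). □

# 3 Value function and length of the path

In this section we consider a path on a half-line contained in $(c_{\bar\lambda},\infty)$, and we mostly omit the index $c$. The derivatives of $f$ are evaluated at $w$. Note that $\dot w=\dot y-\bar\lambda c^{-2}$. Put

$$\sigma(c)=\int_\Omega\mu,\qquad E(c)=\beta\|\dot u\|^2+\|\dot y\|^2+\int_\Omega bp\,\dot w^2.$$

By (1.2), all three terms of $E$ are nonnegative. The next lemma restates [9, Lemma 5.1] in terms of $\dot w$.

**Lemma 3.1.** *Let $T_1=(\dot p,\partial_cf)-\bar\lambda c^{-2}\dot\sigma$ and $T_2=(p\,\partial_cf',\dot w)$. Then $V$ is of class $C^2$, $E=T_1-T_2$, and*

$$\dot V=(p,\partial_cf)-\frac{\bar\lambda\sigma}{c^2},\qquad\ddot V=E+2T_2+(p,\partial_c^2f)+\frac{2\bar\lambda\sigma}{c^3}.\tag{3.1}$$

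*Proof.* Differentiating (1.1) gives $\beta\dot u=\dot p$ and

$$L\dot w=\dot u-\partial_cf,\qquad-\Delta\dot p+\dot\mu=-\dot y,\qquad\dot\mu=a\dot p+bp\dot w+p\,\partial_cf'.\tag{3.2}$$

The formula for $\dot V$ follows from $\dot V=-(Lp,\dot y)+(p,\dot u)$. A further differentiation gives $\ddot V=T_1+T_2+(p,\partial_c^2f)+2\bar\lambda c^{-3}\sigma$. Testing the first equation in (3.2) with $\dot p$ and the second with $\dot y$ yields $E=T_1-T_2$. □

**Theorem 3.2.** *There is a constant $K>0$, independent of $\bar\lambda$, such that along every path*

$$\Big|\dot V+\frac{\bar\lambda\sigma}{c^2}\Big|\le\frac K{c^2},\qquad\Big|\ddot V-E-\frac{2\bar\lambda\sigma}{c^3}\Big|\le\frac E2+\frac K{c^3},\qquad E\le\frac K{c^2}.\tag{3.3}$$

*In particular, $-C(1+\bar\lambda)c^{-3}\le\ddot V(c)\le Cc^{-2}$.*

*Proof.* The first inequality follows from (3.1) and Lemma 1.1. To estimate $T_2$, we write, using (1.4),

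$$T_2=\frac1c\int_\Omega\mu\dot w+\frac2c\int_\Omega w\,bp\,\dot w.$$

Where $b>0$ we have $|w|\le c^{-2}/2$. The second term is thus bounded in modulus by $c^{-3}(\int bp)^{1/2}E^{1/2}\le Cc^{-3/2}E^{1/2}$.

For the first term let $z=(|\dot w|-Mc^{-2})^+$. Since $|\partial_cf|\le Mc^{-2}a$, Kato's inequality and (3.2) give $Lz\le|\dot u|$. On $\partial\Omega$ we have $z\le\bar\lambda c^{-2}\le c^{-3/2}$. Theorem 2.2 yields

$$\int_\Omega|\mu||\dot w|\le M^2c^{-2}+Cc^{-1/2}(E^{1/2}+c^{-3/2}).$$

Consequently

$$|T_2|\le Cc^{-3/2}E^{1/2}+Cc^{-3}.\tag{3.4}$$

The second inequality in (3.3) now follows from (3.1), (1.4) and Young's inequality.

Since $\dot\sigma=(\dot p,\Delta\eta)-(\dot y,\eta)$ and $|\partial_cf|\le M/c$, we have $|T_1|\le Cc^{-1}E^{1/2}$. Together with $E=T_1-T_2$ and (3.4), this gives $E\le Kc^{-2}$. For the last assertion use $|\sigma|\le M$ and $\bar\lambda\le c^{1/2}$. □

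**Theorem 3.3.** *(Finite length.) Along every path, with $C$ depending also on $\bar\lambda$,*

$$\int_c^\infty\big(E(t)+|\ddot V(t)|\big)\,dt\le\frac C{c^2},\qquad\int_c^\infty\big(\|\dot u_t\|+\|\dot y_t\|_{H^1}\big)\,dt\le\frac C{\sqrt c}.$$

*Proof.* By (3.3), $E\le2\ddot V+Cc^{-3}$ and $|\dot V|\le Cc^{-2}$. Integration gives the bound for $E$. The bound for $|\ddot V|$ then follows from (3.3).

Next, $L\dot y=\dot u-\partial_cf+\bar\lambda c^{-2}a$, and the last two terms are bounded by $Cc^{-2}a$. Testing with $\dot y$ gives $\|\dot y\|_{H^1}\le C(\|\dot u\|+c^{-3/2})$. Finally,

$$\int_c^{2c}\|\dot u_t\|\,dt\le C\Big(c\int_c^{2c}E\Big)^{1/2}\le Cc^{-1/2},$$

and we sum over the intervals $(2^kc,2^{k+1}c)$. □

In particular, $(y_c,u_c)$ converges to a limit $(y^*,u^*)$. Therefore $\sigma(c)=(p_c,\Delta\eta)+(y_d-y_c,\eta)$ converges as well. Its limit $\sigma^*$ is the integral of the limiting multiplier $\mu^*=\beta\Delta u^*+y_d-y^*$.

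We call the obstacle *redundant* if the minimizer of $J$ subject to $-\Delta y=u$ satisfies $y\le\psi$.

**Theorem 3.4.** *(Convexity of $V$, feasible case.)*

*(i) If a path satisfies $\bar\lambda\sigma^*>2K$, then for all large $c$*

$$\dot V(c)\le-Kc^{-2},\qquad\ddot V(c)\ge3Kc^{-3}.\tag{3.5}$$

*If $\bar\lambda\sigma^*<-2K$, then $V$ is not convex on any half-line.*

*(ii) Assume that $y_d\ge\psi$ and that the obstacle is not redundant. Then there is $\Lambda$, depending on the data, with the following property. For all $\bar\lambda\ge\Lambda$ and $c>\bar\lambda^2$, problem $(\mathrm P_c)$ has a unique solution, $y_c\le\psi$, and (3.5) holds.*

*Proof.* By (3.3), the inequalities (3.5) hold whenever $\bar\lambda\sigma(c)\ge2K$. If $\bar\lambda\sigma^*<-2K$, then $V$ is bounded and eventually strictly increasing, so it cannot be convex on a half-line. This proves (i).

For (ii), let $\bar\lambda\ge\max(M,c_*^{1/2})$. Lemma 1.1 and Proposition 1.2 give uniqueness, feasibility and $\mu\ge0$. It suffices to show that $\sigma(c)$ has a positive lower bound, uniformly for large $\bar\lambda$ and $c>\bar\lambda^2$.

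Otherwise there are $\bar\lambda_k\to\infty$ and $c_k>\bar\lambda_k^2$ with $\mu_k\to0$ in $L^1(\Omega)$. For a subsequence, $y_k\rightharpoonup y$ and $p_k\rightharpoonup p$ in $H_0^1(\Omega)$, and $f(w_k)\rightharpoonup\lambda\ge0$ in $L^2(\Omega)$. The limits satisfy

$$-\Delta y+\lambda=p/\beta,\qquad-\Delta p=y_d-y,\qquad y\le\psi,\qquad(\lambda,p)=0.$$

The last identity holds because $0\le f(w_k)p_k\le M\mu_k/c_k$. The function $y_d-y$ is nonnegative, and it is positive near $\partial\Omega$. Hence $p>0$ in $\Omega$, and $\lambda=0$. Then $(y,p)$ solves the optimality system of the problem without obstacle, and $y\le\psi$. This contradicts the assumption. □

# 4 Sharpness and failure of concavity

Fix $\Omega$, $\beta$ and $\bar\lambda$, and let $y_d=4$. For a small constant $\psi_\Gamma\in(0,1)$, chosen below, put

$$\mathcal X=\{\psi\in\psi_\Gamma+H_0^1(\Omega):\ |\Delta\psi|\le2,\ \psi\le2\}.$$

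The constants of Lemma 1.1 and Theorem 3.2 are uniform on $\mathcal X$. By Proposition 1.2, each $\psi\in\mathcal X$ has a unique path. It consists of global solutions and satisfies $u_c\ge0$ and $y_d-y_c\ge1$. We denote its value function by $V_\psi$. For fixed $c$, the number $\ddot V_\psi(c)$ depends continuously on $\psi$ in the maximum norm, by (3.1) and the implicit function theorem.

We need two consequences of the maximum principle. The first is Caffarelli's nondegeneracy estimate, see [11, Chapter 3].

(N) If $\phi\in C(\bar B_\rho(x))$, $\phi(x)>0$, and $\Delta\phi\ge\gamma>0$ in $\{\phi>0\}$, then $\max\phi\ge\gamma\rho^2/(2n)$.

(L) If $\phi\ge0$ and $(-\Delta+c)\phi\ge1$ in $B_r(x)$, then $\phi(x)\ge1/(7c)$.

For (L), compare $\phi$ with $(r^2-|\cdot-x|^2)/7$. In particular, $p_c\ge1/(7c)$ at distance at least $r$ from $\partial\Omega$.

Let $y^0_\psi$ solve the obstacle problem with $u=0$. The map $\psi\mapsto y_\psi^0$ is monotone and nonexpansive in the maximum norm. We call a ball $B\Subset\Omega$ a *contact ball* of $\psi$ if $y_\psi^0=\psi$ on $B$ and $\Delta\psi\ge\gamma$ on $B$ for some $\gamma>0$.

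Let $\psi_0\in\mathcal X$ solve $\Delta\psi_0=1$. Then $0\le\psi_0-y^0_{\psi_0}\le\psi_\Gamma$. By (N), we can choose $\psi_\Gamma$ so small that $\psi_0$ has a contact ball.

In the next two lemmas the constants may depend on $\psi$ and on its contact ball.

**Lemma 4.1.** *Let $\psi\in\mathcal X$ have a contact ball $B$. Then there is $\kappa>0$ such that $w_c$ and $p_c$ take values in $[\kappa/c,C/c]$ on $\frac12B$ for large $c$. Moreover, $\nabla w_c\to0$ uniformly on $\frac12B$.*

*Proof.* Since $u_c\ge0$, the function $y_\psi^0-\psi-c^{-2}$ is a subsolution of the equation for $w_c$. Thus $w_c\ge-c^{-2}$ on $B$. For large $c$ we have $-\Delta w_c\ge\gamma/2$ on $B\cap\{w_c<0\}$. Hence (N), applied to $-w_c$, gives $w_c\ge0$ on $\frac34B$. On this ball,

$$(-\Delta+c)w_c\ge\gamma/2,\qquad(-\Delta+c/2)p_c\le M.$$

The lower bounds follow from (L). To bound $p_c(x)$ from above for $x\in\frac12B$, compare $p_c$ on $B_\delta(x)$ with $M\delta^{-2}|\cdot-x|^2+C/c$, where $\delta$ is a quarter of the radius of $B$. Finally, $|w_c|\le M/c$ and $|\Delta w_c|\le M$ on $B$. Interior estimates then give $\nabla w_c\to0$. □

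**Lemma 4.2.** *Let $\psi\in\mathcal X$ have a contact ball and satisfy $\max\psi<2$ and $\|\Delta\psi\|_{L^\infty}<2$. For each $\delta>0$ there is $\kappa>0$ such that, for every sufficiently large $c$, some $\hat\psi\in\mathcal X$ has a contact ball and satisfies*

$$\|\hat\psi-\psi\|_{L^\infty}\le\delta,\qquad\|\Delta\hat\psi\|_{L^\infty}\le\max(1,\|\Delta\psi\|_{L^\infty})+\delta,\qquad\ddot V_{\hat\psi}(c)\ge\kappa c^{-2}.$$

*Proof.* We prescribe a modification of $w$ and then read off the obstacle. Let $B$ be the contact ball, and let $(y,u,p)$ and $w$ belong to $\psi$ and $c$. Let $U$ be a concentric ball of small radius $\rho$, with $2U\subset\frac12B$. Choose $\zeta\in C_c^\infty(2U)$ with $0\le\zeta\le1$ and $\zeta=1$ on $U$. Fix a nonzero function $0\le W\in C_c^\infty(B_1(0))$ with $|W-\Delta W|\le1$. Take at least $C^{-1}(\rho/r)^n$ disjoint balls $B_{2r}(x_i)\subset U$, and set

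$$\hat w=(1-\zeta)w+r^2\sum_iW\Big(\frac{\cdot-x_i}r\Big),\qquad\hat a=f'(\hat w),\qquad\hat L=-\Delta+\hat a.$$

Define $\hat y,\hat p\in H_0^1(\Omega)$ by the linear system

$$-\Delta\hat y+f(\hat w)=\hat p/\beta,\qquad\hat L\hat p=y_d-\hat y.$$

With $\mathcal G=(-\Delta)^{-1}$, this system reduces to the coercive equation

$$(\hat L+\beta^{-1}\mathcal G)(\hat p-p)=(a-\hat a)p+\mathcal G\big(f(\hat w)-f(w)\big).$$

By Lemma 4.1, $|(a-\hat a)p|+|f(\hat w)-f(w)|\le C\chi_{2U}$. Hence $\|\hat p-p\|\le C\rho^{n/2}$. The maximum principle then gives

$$\|\hat p-p\|_{L^\infty}+\|\hat y-y\|_{L^\infty}\le C\rho^{n/2},$$

with $C$ independent of $\rho$ and $c$.

Put $\hat\psi=\hat y-\hat w+\bar\lambda/c$. Then $(\hat y,\hat p/\beta,\hat p)$ solves (1.1) for the obstacle $\hat\psi$, which has the same boundary values as $\psi$. We have $\Delta\hat\psi=f(\hat w)-\Delta\hat w-\hat p/\beta$. By (1.3) and Lemma 4.1, uniformly in $\Omega$,

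$$\hat\psi=\psi+O(\rho^{n/2})+o(1),\qquad\Delta\hat\psi=(1-\zeta)\Delta\psi+\sum_i(W-\Delta W)\Big(\frac{\cdot-x_i}r\Big)+O(\rho^{n/2})+o(1).$$

Here $o(1)$ refers to $c\to\infty$ with $\rho$ fixed. The sum is supported where $\zeta=1$. Choosing first $\rho$ small and then $c$ large, we obtain $\hat\psi\in\mathcal X$ and the first two inequalities.

Let $B'$ be a ball, independent of $\rho$ and $c$, with $2B'\Subset B\setminus\frac12\bar B$. For small $\rho$ and large $c$ we have, on $2B'$,

$$\Delta\hat\psi\ge\gamma/2,\qquad0\le\hat\psi-y^0_{\hat\psi}\le2\|\hat\psi-\psi\|_{L^\infty}.$$

By (N), $B'$ is a contact ball of $\hat\psi$ once the last bound is small enough. We now fix $\rho$.

It remains to estimate $\ddot V_{\hat\psi}(c)$. From here on, $\dot u$, $\dot w$ and $E$ refer to the path of $\hat\psi$ at the parameter $c$. Let $\phi_i$ solve $\hat L\phi_i=0$ in $B_{2r}(x_i)$ with boundary value $1$. Comparison with the subsolution $\exp((x-x_i)_1/r-2)$ gives $\exp(-4)\le\phi_i\le1$. Moreover, $|\nabla\phi_i|\le C/r$ on $B_{3r/2}(x_i)$.

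Let $\chi_i$ be standard cutoff functions, equal to $1$ on $B_r(x_i)$ and supported in $B_{3r/2}(x_i)$. For $\Phi=\sum_i\chi_i\phi_i$ we have $|\hat L\Phi|\le Cc$. The function $\hat L\Phi$ vanishes outside the union $\mathcal S$ of the shells $B_{2r}(x_i)\setminus B_r(x_i)$. On $\mathcal S$ we have $\hat w=0$, and hence $f''(\hat w)\hat p\ge c^2/7$. Testing the first equation in (3.2) with $\Phi$ gives

$$(\partial_cf(\hat w),\Phi)=(\dot u,\Phi)-(\dot w,\hat L\Phi)\le C\big(\|\dot u\|+c\|\dot w\|_{L^2(\mathcal S)}\big)\le CE^{1/2}.$$

By (1.4), the left-hand side is at least $C^{-1}\rho^nc^{-1}-Cc^{-2}$. So $E\ge C^{-1}\rho^{2n}c^{-2}$ for large $c$, and (3.3) completes the proof. □

**Theorem 4.3.** *Let $\Omega$ and $\beta$ be given, and let $y_d=4$.*

*(i) For $\bar\lambda=0$ we have $\liminf_{c\to\infty}c^3\ddot V_{\psi_0}(c)<0$.*

*(ii) For every $\bar\lambda\ge0$ and every positive function $\varepsilon$ with $\varepsilon(c)\to0$ as $c\to\infty$, there are $\psi\in\mathcal X$ and $c_k\to\infty$ such that*

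$$\ddot V_\psi(c_k)>\varepsilon(c_k)\,c_k^{-2}.$$

*In particular, in the infeasible case $V$ need not be concave on any half-line, and $c^3\ddot V(c)$ need not be bounded above.*

*Proof.* (i) By (1.3) and (1.4), $\partial_cf\ge-2c^{-3}f'$. Since $p_c\ge0$, Lemma 4.1 and (3.1) give $\dot V(c)\ge\kappa c^{-2}-2Mc^{-3}$ for some $\kappa>0$. The claim follows from $\int_c^\infty\ddot V=-\dot V(c)$.

(ii) Start with $\psi_0$ and $\delta_1=\frac14$. Given $\psi_{k-1}$ and $\delta_k$, Lemma 4.2 provides $c_k\ge k$ and $\psi_k$ with $\ddot V_{\psi_k}(c_k)>\varepsilon(c_k)c_k^{-2}$. Choose $\delta_{k+1}\le\delta_k/2$ so small that this inequality persists for all $\psi\in\mathcal X$ with $\|\psi-\psi_k\|_{L^\infty}\le2\delta_{k+1}$. Since $\sum\delta_k\le\frac12$, we have $\psi_k\le\frac32$ and $|\Delta\psi_k|\le\frac32$, so the induction continues. The uniform limit of the $\psi_k$ belongs to $\mathcal X$ and satisfies all the inequalities. □

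**Remark 4.4.** The obstacle in (ii) is only known to have a bounded Laplacian. We do not know whether $\ddot V\le Cc^{-3}$ holds for all smooth data. We also do not know whether the shift needed for feasibility already suffices in Theorem 3.4(ii).

# 5 Consequences for the path-following algorithm

The exact path-following method of [9, Section 6.1] reduces the distance of the model function from its limit by a factor $\theta_k\in(0,1)$. If $\dot V$ and $\ddot V$ have opposite signs, this amounts to

$$c_{k+1}=c_k+\tau_k\Big|\frac{\dot V(c_k)}{\ddot V(c_k)}\Big|,\qquad\tau_k=\frac{2(1-\theta_k)}{\theta_k}.\tag{5.1}$$

In [9] the divergence of $c_k$ is derived from the assumed orders $|\dot V|\sim c^{-2}$ and $|\ddot V|\sim c^{-3}$. The second of these can fail by Theorem 4.3. In the convex case it is not needed. Peaks of $\ddot V$ may shorten individual steps, but a random choice of $\theta_k$ gives a linear rate in the logarithmic mean.

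**Proposition 5.1.** *Consider a path for which (3.5) holds on $[c_0,\infty)$, where $c_0>c_{\bar\lambda}$, and let $c_k$ be given by (5.1).*

*(i) If $\theta_k=\theta$ is fixed, then $c_k+\kappa\le c_{k+1}\le Cc_k$ for some $\kappa>0$. In particular, $u_{c_k}\to u^*$.*

*(ii) If the $\tau_k$ are independent and exponentially distributed with mean $1$, then*

$$\mathbb E\log c_k\ge\frac k3-C,\qquad\mathbb E\log\|u_{c_k}-u^*\|\le C-\frac k6.$$

*Here the constants may also depend on $\bar\lambda$, $\theta$ and $c_0$.*

*Proof.* By Theorem 3.2 and (3.5), the function $\phi=\ddot V/|\dot V|$ satisfies $(Cc)^{-1}\le\phi(c)\le C$. This proves (i).

For (ii), condition on $c_k$ and put $g(t)=\phi(c_k+t/\phi(c_k))/\phi(c_k)$. This function is positive and bounded. Since $\phi=-\frac d{dc}\log|\dot V|$,

$$\log\frac{\ddot V(c_{k+1})}{\ddot V(c_k)}=\log g(\tau_k)-\int_0^{\tau_k}g\le g(\tau_k)-1-\int_0^{\tau_k}g.$$

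By Fubini's theorem, $g(\tau_k)$ and $\int_0^{\tau_k}g$ have the same conditional mean, namely $\int_0^\infty g(t)\exp(-t)\,dt$. The variables $\log\ddot V(c_k)$ are integrable, because $c_{k+1}\le(1+C\tau_k)c_k$ and $|\log\ddot V(c)|\le C(1+\log c)$. Hence

$$\mathbb E\log\ddot V(c_k)\le\log\ddot V(c_0)-k.$$

The first estimate now follows from $\ddot V\ge3Kc^{-3}$, and the second from Theorem 3.3. □
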